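\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Dimension profiles of A.P. subsequences and exact converses to Wall's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nandakumar, Pulari and S (2023) proved that a sequence is normal if and only if each of its subsequences along an arithmetic progression (A.P.) is normal relative to the others with the same common difference. We extend this theorem from dimension 1 to all dimensions. An A.P. subsequence has a finite-state dimension and a finite-state strong dimension, each measured with or without the remaining digits as an oracle. For each of these four quantities separately, we determine exactly which assignments of values to an arbitrary family of progressions are realized by a single sequence.

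In dimension 1, we determine all implications between statements of relative normality along periodic sets, and hence all families of such statements that characterize normality.

For one common difference, we also find the joint range of the dimension of a sequence and the dimensions and relative dimensions of its A.P. subsequences. When the differences may vary, we show that it is undecidable whether a finite rational table of dimensions and relative dimensions is realizable.
\end{abstract}

\section{Introduction}

Finite-state dimension, due to Dai, Lathrop, Lutz and Mayordomo \cite{Dai}, assigns to an infinite sequence a number in $[0,1]$ which records how poorly finite automata can bet on it. Its dual is finite-state strong dimension \cite{AHLM}. The sequences of dimension 1 are the normal ones \cite{SS,BHV}, so a theorem on normality raises the question of what happens in lower dimensions. Wall's theorem \cite{Wall} says that selection along an arithmetic progression (A.P.) preserves normality. Such selection does not preserve dimension \cite{DLN}.

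Nandakumar, Pulari and S \cite{NPS} introduced finite-state relative dimension and used it to turn Wall's theorem into an equivalence: $X$ is normal if and only if, for every $d\ge2$, each of its $d$ A.P. subsequences of difference $d$ is normal relative to the other $d-1$. They deduce this from dimension inequalities that involve one difference at a time. Shen \cite{Shen} later gave further equivalent definitions of relative dimension, and Bienvenu, Gimbert and Pulari \cite{BGP} proved a dimension inequality for selection by automata. These results leave two questions. Which values can the dimensions of the A.P. subsequences of one sequence take? Which collections of relative normality conditions force normality?

In this work we answer the first question for each of four quantities separately: the dimension and the strong dimension of an A.P. subsequence, with or without the rest of the sequence as an oracle (Theorem~\ref{thm:main}). The answer covers any family of progressions, including the family of all of them. Two of the quantities are constrained only by a Lipschitz condition on pairs of progressions. The other two are constrained exactly by inequalities indexed by fractional covers. The two directions of the theorem of \cite{NPS} follow from two of these inequalities. Others link different differences. For example, if for every prime $p$ the subsequence along the multiples of $p$ has relative dimension at least $s$, then $X$ has dimension at least $s$.

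We answer the second question for all conditions of the form ``the digits on $S$ are normal relative to the digits on $T$'', with $S$ and $T$ disjoint periodic sets (Theorem~\ref{thm:tests}). One consequence is that $X$ is normal as soon as, for each prime $p$, its subsequence along the multiples of $p$ is normal relative to the next $L_p$ subsequences of difference $p$, where $L_p\to\infty$ arbitrarily slowly. Without oracles, the theorem gives an exact form, for periodic selections, of Vandehey's nearly sharp converse to Wall's theorem \cite{Van}.

Finally, we consider dimension and relative dimension together. For one difference we prove that the inequalities of \cite{NPS} are the only constraints (Theorem~\ref{thm:joint}). This extends their finite-state van Lambalgen theorem to all dimensions. When the differences may vary, joint realizability is undecidable (Theorem~\ref{thm:undec}), by a reduction from a problem that Yashfe \cite{Yashfe} proved undecidable. So the two quantities, which have decidable descriptions separately, have none jointly.

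\section{Preliminaries}

Fix $\Sigma=\{0,\dots,b-1\}$ with $b\ge2$. Digits are added modulo $b$, and logarithms and entropies have base $b$. We write $\N=\{0,1,\dots\}$, $[n]=\{0,\dots,n-1\}$, $X[i:j]=X[i]\cdots X[j-1]$ and $x_+=\max(x,0)$. Standard facts on entropy are taken from \cite{CT}.

A \emph{progression} is a set $P_{d,a}=\{a,a+d,a+2d,\dots\}$ with $d\ge1$ and $a\in[d]$. In particular $\N=P_{1,0}$ is a progression. The subsequence of $X\in\Sigma^\infty$ along $P_{d,a}$ is $A_{d,a}$. A \emph{periodic set} is a finite union of progressions. Its density is $\delta(S)$ and its complement is $S^c$. The mean value of a periodic function $\varphi$ on $\N$ is $M(\varphi)$.

The relative dimension $\dim_{FS}^Y(X)$ and strong dimension $\Dim_{FS}^Y(X)$ are defined in \cite{NPS} by finite-state gamblers that bet on $X$ while reading $Y$ through a bounded sliding window. Let $S\ne\emptyset$ and $T$ be disjoint periodic sets with a common period $d$. We write $\dim_X(S|T)$ and $\Dim_X(S|T)$ for the dimension and strong dimension of the product sequence $\prod_{a\in S\cap[d]}A_{d,a}$ relative to $\prod_{a\in T\cap[d]}A_{d,a}$. An empty $T$ means that there is no oracle, and is dropped from the notation.

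Let $\pi^X_{\ell,k}$ be the empirical distribution of the blocks $X[j\ell:(j+1)\ell]$, $j\in[k]$. If a random word $W\in\Sigma^\ell$ has law $\pi$, put
\[
H_\pi(S|T)=H\big(W_{S\cap[\ell]}\mid W_{T\cap[\ell]}\big).
\]
We use relative dimension only through the following characterization.

\begin{theorem}[{\cite[Theorems 1--3]{NPS}}; see also \cite{Shen}]\label{thm:entropy}
As $\ell$ runs through the multiples of $d$,
\begin{align*}
\delta(S)\dim_X(S|T)&=\lim_{\ell\to\infty}\liminf_{k\to\infty}\frac1\ell H_{\pi^X_{\ell,k}}(S|T),\\
\delta(S)\,\Dim_X(S|T)&=\lim_{\ell\to\infty}\limsup_{k\to\infty}\frac1\ell H_{\pi^X_{\ell,k}}(S|T).
\end{align*}
Both limits over $\ell$ are also infima.
\end{theorem}

We denote these two numbers by $h^-_X(S|T)$ and $h^+_X(S|T)$. They do not depend on the choice of $d$, since we may let $\ell$ run through the factorials.

If $\pi=\sum_{i=1}^m t_i\pi_i$ is a convex combination, then conditioning on the index $i$ gives
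\begin{equation}\label{eq:mix}
\sum_i t_iH_{\pi_i}(S|T)\le H_\pi(S|T)\le\sum_i t_iH_{\pi_i}(S|T)+\log m.
\end{equation}

\section{Sequences with prescribed block entropy rates}

Our constructions first produce simple sequences, each attaining one prescribed value, and then combine them into a single sequence.

\begin{definition}
A sequence $Z$ is \emph{steady} if, for every $\ell$, the distributions $\pi^Z_{\ell,k}$ converge to a limit $\pi^Z_\ell$. In this case $h^-_Z=h^+_Z$, and we write $h_Z$ for both.
\end{definition}

Convergence for a block length implies convergence for its divisors. It is therefore enough to check large factorials.

\subsection{Random sequences}

Call a random sequence $Z$ \emph{local} if $\N$ can be cut into intervals of bounded length on which the restrictions of $Z$ are independent. Suppose that $Z$ is local, $\ell$ is fixed, and $\xi_n$ are uniformly bounded variables with $\xi_n$ a function of $Z[n:n+\ell]$. Then
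\begin{equation}\label{eq:slln}
\frac1N\sum_{n<N}(\xi_n-\mathbb{E}\xi_n)\longrightarrow0\quad\text{almost surely}.
\end{equation}
Indeed, the $\xi_n$ are independent along each residue class of a sufficiently large modulus, so the strong law of large numbers applies.

\begin{lemma}\label{lem:sample}
Let $Z$ be local. Suppose that for every large factorial $\ell$ the blocks $Z[j\ell:(j+1)\ell]$ have at most $\ell$ distinct laws, each occurring for a set of $j$ that has a density. Then almost surely $Z$ is steady. Moreover, $h_Z(S|T)=c$ whenever these laws $\nu$ satisfy $H_\nu(S|T)=c\ell+O(1)$, uniformly in $\nu$ and $\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:slln}, $\pi^Z_{\ell,k}$ converges almost surely to the mixture of the laws weighted by their densities. By \eqref{eq:mix}, this mixture has conditional entropy $c\ell+O(\log\ell)$.
\end{proof}

In particular, the lemma applies to a concatenation of independent copies of a random word of fixed length.

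\subsection{Approximation in density}

Let $\rho(Z,Z')$ be the upper density of $\{n:Z[n]\ne Z'[n]\}$. This is the Besicovitch pseudometric, and we need two of its standard properties. Put
\[
\eta(\epsilon)=\epsilon-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon).
\]

\begin{lemma}\label{lem:approx}
If $Z,Z'$ are steady and $\rho(Z,Z')\le\epsilon\le1/2$, then
\[
\big|H_{\pi^Z_\ell}(S|T)-H_{\pi^{Z'}_\ell}(S|T)\big|\le2\ell\,\eta(\epsilon).
\]
Every $\rho$-Cauchy sequence $(Z_n)$ of steady sequences has a steady $\rho$-limit $Z$ which is $0$ wherever all the $Z_n$ are $0$, and $h_{Z_n}(S|T)\to h_Z(S|T)$.
\end{lemma}

\begin{proof}
A limit point of the joint empirical block distributions gives a coupling $(W,W')$ of $\pi_\ell^Z$ and $\pi_\ell^{Z'}$ with $\sum_t\Pr(W_t\ne W'_t)\le\epsilon\ell$. By Fano's inequality and the concavity of $\eta$, both $\sum_tH(W_t|W'_t)$ and $\sum_tH(W'_t|W_t)$ are at most $\ell\eta(\epsilon)$. So the entropies of $W$ and $W'$ on any set of coordinates differ by at most $\ell\eta(\epsilon)$. Apply this to $S\cup T$ and to $T$.

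For the second claim, pass to a subsequence with $\rho(Z_n,Z_{n+1})<2^{-n}$. Choose increasing $N_n$ such that $Z_n$ and $Z_{n+1}$ differ at no more than $2^{-n}N$ of the first $N$ positions whenever $N\ge N_n$. Let $Z$ agree with $Z_1$ before $N_1$ and with $Z_{n+1}$ on $[N_n,N_{n+1})$. Summing the disagreements gives $\rho(Z,Z_m)\le2^{1-m}$. Since
\[
\limsup_k\|\pi^Z_{\ell,k}-\pi^{Z_m}_{\ell,k}\|_1\le2\ell\rho(Z,Z_m),
\]
the sequence $Z$ is steady. The convergence of the rates follows from the first claim.
\end{proof}

\subsection{Combining countably many sequences}

The next lemma extends the stagewise constructions of \cite{LNP} and \cite[Lemma 13]{NPS}.

\begin{lemma}\label{lem:splice}
For every nonempty countable family $(Z_i)$ of steady sequences there is a sequence $X$ such that, for all $S$ and $T$,
\[
h^-_X(S|T)=\inf_i h_{Z_i}(S|T).
\]
If the family is totally bounded for $\rho$, then also $h^+_X(S|T)=\sup_i h_{Z_i}(S|T)$.
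\end{lemma}

\begin{proof}
Let $Y_1,Y_2,\dots$ list every $Z_i$ infinitely often. Put $N_1=0$. For $j\ge2$ choose a multiple $N_j>jN_{j-1}$ of $j!$ such that $\|\pi^Y_{\ell,k}-\pi^Y_\ell\|_1\le1/j$ whenever $Y\in\{Y_{j-1},Y_j\}$, $\ell\le j$ and $k\ell\ge N_j$. Let $X[n]=Y_j[n]$ for $N_j\le n<N_{j+1}$.

Fix $\ell$. For large $j$ and $N_j\le k\ell\le N_{j+1}$, put $k_0=N_j/\ell$ and $t=k_0/k$. Counting blocks gives
\[
\pi^X_{\ell,k}=t\pi^X_{\ell,k_0}+\pi^{Y_j}_{\ell,k}-t\pi^{Y_j}_{\ell,k_0}
=t\pi^{Y_{j-1}}_\ell+(1-t)\pi^{Y_j}_\ell+O(1/j).
\]
Taking $t=1$ shows that every $\pi^{Z_i}_\ell$ is a limit point of $(\pi^X_{\ell,k})_k$. Write $H_{i,\ell}=H_{\pi^{Z_i}_\ell}(S|T)$. By \eqref{eq:mix} and the uniform continuity of entropy,
\[
\liminf_kH_{\pi^X_{\ell,k}}(S|T)=\inf_iH_{i,\ell},\qquad
\sup_iH_{i,\ell}\le\limsup_kH_{\pi^X_{\ell,k}}(S|T)\le\sup_iH_{i,\ell}+1.
\]
The limit in Theorem~\ref{thm:entropy} is an infimum, and two infima commute. This proves the first claim. We also obtain $h^+_X\ge\sup_ih_{Z_i}$.

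If the family is totally bounded, let $I_\epsilon$ index a finite $\epsilon$-net in it, where $\epsilon\le1/2$. By Lemma~\ref{lem:approx},
\[
\sup_iH_{i,\ell}\le\max_{i\in I_\epsilon}H_{i,\ell}+2\ell\eta(\epsilon).
\]
Divide by $\ell$, let $\ell\to\infty$, and then let $\epsilon\to0$. This gives $h^+_X\le\sup_ih_{Z_i}$.
\end{proof}

\section{Dimension profiles of A.P. subsequences}

In this section we determine the values that the dimensions of A.P. subsequences can take. For $P=P_{d,a}$ define
\begin{align*}
f_X(P)&=\dim_{FS}(A_{d,a}),& g_X(P)&=\dim_{FS}^{\{A_{d,j}\,:\,j\ne a\}}(A_{d,a})=\dim_X(P|P^c),\\
F_X(P)&=\Dim_{FS}(A_{d,a}),& G_X(P)&=\Dim_{FS}^{\{A_{d,j}\,:\,j\ne a\}}(A_{d,a})=\Dim_X(P|P^c).
\end{align*}
We call these four functions the \emph{profiles} of $X$. Note that $f_X(\N)=g_X(\N)=\dim_{FS}(X)$ and $F_X(\N)=G_X(\N)=\Dim_{FS}(X)$.

\begin{definition}
Let $\cF$ be a family of progressions. A function $u:\cF\to[0,1]$ satisfies the \emph{Lipschitz condition} if, for all $P,Q\in\cF$,
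\begin{equation}\label{eq:lip}
\delta(P)u(P)\le\delta(Q)u(Q)+\delta(P\setminus Q).
\end{equation}
It satisfies the \emph{covering condition} if, for all $P,Q_1,\dots,Q_m\in\cF$ and $\lambda_1,\dots,\lambda_m\ge0$,
\begin{equation}\label{eq:cover}
\delta(P)u(P)\le\sum_j\lambda_j\delta(Q_j)u(Q_j)+M\Big(\Big(\one_P-\sum_j\lambda_j\one_{Q_j}\Big)_+\Big).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\cF$ be any nonempty family of progressions and let $u:\cF\to[0,1]$.
\begin{enumerate}
\item There is an $X$ with $f_X=u$ on $\cF$ if and only if $u$ satisfies the Lipschitz condition.
\item There is an $X$ with $G_X=u$ on $\cF$ if and only if $u$ satisfies the Lipschitz condition.
\item There is an $X$ with $F_X=u$ on $\cF$ if and only if $u$ satisfies the covering condition.
\item There is an $X$ with $g_X=u$ on $\cF$ if and only if $1-u$ satisfies the covering condition.
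\end{enumerate}
\end{theorem}

Statement 4 contains the stronger Wall's theorem \cite[Theorem 5]{NPS}. Covering $P_{d,a}$ by $\N$, and covering $\N$ by the $d$ progressions of difference $d$, we get
\[
\frac{1-g_X(P_{d,a})}{d}\le1-\dim_{FS}(X)\le\sum_{j\in[d]}\frac{1-g_X(P_{d,j})}{d}.
\]
These inequalities give the two directions of that theorem.

When $\cF$ contains all progressions, \eqref{eq:lip} only has to be checked for nested pairs, since $P\cap Q$ is empty or a progression. It then says that
\[
m\,u(P)-(m-1)\le u(Q)\le m\,u(P)\qquad\text{whenever }Q\subseteq P\text{ and }\delta(P)=m\,\delta(Q).
\]
For example, there is a sequence of dimension $1/2$ all of whose A.P. subsequences with $d\ge2$ have dimension $0$.

Theorem~\ref{thm:main} is the combination of Lemmas~\ref{lem:necessary}, \ref{lem:lipreal} and~\ref{lem:coverreal} below.

\subsection{Inequalities satisfied by the profiles}

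The covering inequalities come from the usual chain rule proof of Shearer's inequality \cite{CGFS}. For its fractional and dual forms, see Madiman and Tetali \cite{MT}.

\begin{lemma}\label{lem:necessary}
For every $X$, the functions $f_X$ and $G_X$ satisfy the Lipschitz condition, and $F_X$ and $1-g_X$ satisfy the covering condition.
\end{lemma}

\begin{proof}
Let $\ell$ be a common period of the progressions involved, and let $W$ have law $\pi=\pi^X_{\ell,k}$. We have $H_\pi(P)\le H_\pi(Q)+\ell\delta(P\setminus Q)$. Likewise $H_\pi(Q^c)\le H_\pi(P^c)+\ell\delta(P\setminus Q)$, which is equivalent to
\[
H_\pi(P|P^c)\le H_\pi(Q|Q^c)+\ell\delta(P\setminus Q).
\]
Theorem~\ref{thm:entropy} now gives the two Lipschitz conditions.

For $w\in[0,1]^\ell$ write $w(S)=\sum_{i\in S\cap[\ell]}w_i$. If $\Delta$ denotes the last term of \eqref{eq:cover}, then
\begin{equation}\label{eq:weights}
w(P)\le\sum_j\lambda_jw(Q_j)+\ell\Delta.
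\end{equation}
Order $[\ell]$ in any way, and let $w_i$ be the entropy of $W_i$ given the earlier coordinates. By the chain rule and the fact that conditioning reduces entropy, every $Q$ satisfies
\[
H_\pi(Q|Q^c)\le w(Q)\le H_\pi(Q).
\]
If the coordinates in $P$ come first, then $w(P)=H_\pi(P)$, and \eqref{eq:weights} gives
\[
H_\pi(P)\le\sum_j\lambda_jH_\pi(Q_j)+\ell\Delta.
\]
If they come last, then $w(P)=H_\pi(P|P^c)$, and \eqref{eq:weights} applied to $1-w$ gives
\[
\ell\delta(P)-H_\pi(P|P^c)\le\sum_j\lambda_j\big(\ell\delta(Q_j)-H_\pi(Q_j|Q_j^c)\big)+\ell\Delta.
\]
In both inequalities take $\limsup_k$, which is subadditive, divide by $\ell$, and let $\ell\to\infty$.
\end{proof}

\subsection{Realizing the Lipschitz condition}

For each $P$ we need one sequence that is extremal for all $Q$ at once. Let $P=P_{d,a}$ and $0<r\le1$. The \emph{$r$-cells} of $P$ are the sets
\[
\{a+dn:n\in\N,\ \lfloor rn\rfloor=j\},\qquad j\in\N.
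\]
They cut $P$ into runs of bounded length. For $r=0$ there are no cells. We use the cells for a repetition code, which generalizes Vandehey's doubled sequence \cite{Van}, and for the dual parity code.

\begin{lemma}\label{lem:cells}
For every progression $P$ and $r\in[0,1]$ there are steady sequences $Y_{P,r}$ and $Z_{P,r}$ such that $Z_{P,r}$ is $0$ outside $P$ and, for every progression $Q$,
\begin{align*}
h_{Y_{P,r}}(Q)&=\min\{\delta(Q),\ r\delta(P)+\delta(Q\setminus P)\},\\
h_{Z_{P,r}}(Q|Q^c)&=\big((1-r)\delta(P)-\delta(P\setminus Q)\big)_+.
\end{align*}
\end{lemma}

\begin{proof}
For an interval $I$ of length $\ell$, let $c(I)$ be the number of cells meeting $Q\cap I$. We claim that
\begin{equation}\label{eq:cells}
c(I)=\ell\min\{\delta(P\cap Q),\ r\delta(P)\}+O(1),
\end{equation}
with a constant depending only on $P,Q,r$. This is clear if $r=0$ or $P\cap Q=\emptyset$. Otherwise $a+dn\in Q$ exactly when $n$ lies in one residue class modulo $m=\delta(P)/\delta(P\cap Q)$. If $rm\ge1$, distinct points of $P\cap Q$ lie in distinct cells. If $rm<1$, then $\lfloor rn\rfloor$ grows by at most $1$ from one such point to the next, so no cell is skipped. Both cases give \eqref{eq:cells}.

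Define a random sequence $Y$ by writing one uniform digit throughout each cell and a uniform digit at each position outside $P$, all independently. If $r=0$, write $0$ on $P$. The entropy of $Y$ on $Q\cap I$ is
\[
|(Q\setminus P)\cap I|+c(I).
\]

Define $Z$ to be $0$ outside $P$, and uniform on $P$ subject to the digits of each cell having sum $0$. If a cell meets $Q$ in $t\ge1$ points, those digits have entropy $t-1$ given the rest of the cell. At most two cells cross the ends of $I$. So the entropy of $Z$ on $Q\cap I$, given its digits on $I\setminus Q$, is
\[
|P\cap Q\cap I|-c(I)+O(1).
\]

Both random sequences are local. If $d$ divides $\ell$, the law of their $j$th block depends only on the numbers $\lfloor x_j+rt\rfloor$, $t\in[\ell/d]$, where $x_j$ is the fractional part of $rj\ell/d$. Thus it depends only on which of at most $\ell$ subintervals of $[0,1)$ contains $x_j$. The sequence $(x_j)$ is periodic or equidistributed, so Lemma~\ref{lem:sample} applies. Together with \eqref{eq:cells}, it shows that almost all samples of $Y$ and $Z$ have the stated rates.
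\end{proof}

\begin{lemma}\label{lem:lipreal}
If $u:\cF\to[0,1]$ satisfies the Lipschitz condition, then there are $X$ and $X'$ with $f_X=u$ and $G_{X'}=u$ on $\cF$.
\end{lemma}

\begin{proof}
For $P,Q\in\cF$, Lemma~\ref{lem:cells} and \eqref{eq:lip} give
\[
h_{Y_{P,u(P)}}(Q)\ \ge\ \delta(Q)u(Q)\ \ge\ h_{Z_{P,1-u(P)}}(Q|Q^c),
\]
with equality throughout when $P=Q$. Apply Lemma~\ref{lem:splice} to the countable families $(Y_{P,u(P)})_{P\in\cF}$ and $(Z_{P,1-u(P)})_{P\in\cF}$. The second family is totally bounded: only finitely many progressions have density above $\epsilon$, and the sequences belonging to the others are within $\epsilon$ of $0^\infty$.
\end{proof}

\subsection{Realizing the covering condition}

On a finite set, fractionally subadditive functions are maxima of additive ones. This is the duality behind the Bondareva--Shapley theorem; see \cite{Shapley,Feige}. We need a bounded version that is consistent over all moduli.

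\begin{lemma}\label{lem:dual}
Let $u:\cF\to[0,1]$ satisfy the covering condition and let $P=P_{d,a}\in\cF$. There are functions $\varphi_n:\N\to[0,1]$, $n\ge d$, such that:
\begin{enumerate}
\item $\varphi_n$ has period $n!$ and vanishes outside $P$;
\item if the difference of $Q\in\cF$ divides $n!$, then $M(\varphi_n\one_Q)\le\delta(Q)u(Q)$, with equality for $Q=P$;
\item $M((\varphi_m-\varphi_n)^2)\to0$ as $m,n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $N\ge d$, and let $\cF_N$ consist of the members of $\cF$ whose difference divides $N!$. Maximize $M(\psi\one_P)$ over all $\psi:\N\to[0,1]$ of period $N!$ such that $M(\psi\one_Q)\le\delta(Q)u(Q)$ for $Q\in\cF_N$. This is a feasible finite linear program. By duality its value is
\[
\min_{\lambda\ge0}\ \Big[\sum_{Q\in\cF_N}\lambda_Q\delta(Q)u(Q)+M\Big(\Big(\one_P-\sum_{Q\in\cF_N}\lambda_Q\one_Q\Big)_+\Big)\Big].
\]
By \eqref{eq:cover} this is at least $\delta(P)u(P)$, and the constraint for $Q=P$ gives equality. Let $\psi_N$ be an optimal solution multiplied by $\one_P$. It is again optimal.

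For $d\le n\le N$, let $\psi_{N,n}$ be obtained by averaging $\psi_N$ over each residue class modulo $n!$. By a diagonal argument, there is a sequence of values of $N$ along which $\psi_{N,n}$ converges for every $n$. Call the limit $\varphi_n$. Properties 1 and 2 are preserved by the averaging and by the limit.

For $m\ge n$, averaging $\varphi_m$ over the classes modulo $n!$ gives $\varphi_n$. Hence
\[
M((\varphi_m-\varphi_n)^2)=M(\varphi_m^2)-M(\varphi_n^2).
\]
So $M(\varphi_n^2)$ is nondecreasing. It is bounded by $1$, and property 3 follows.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $\varphi_n:\N\to[0,1]$ be periodic functions with $M((\varphi_m-\varphi_n)^2)\to0$. There is a steady sequence $Z$, equal to $0$ wherever all the $\varphi_n$ vanish, such that $h_Z(S|T)=\lim_nM(\varphi_n\one_S)$ for all $S$ and $T$.
\end{lemma}

\begin{proof}
Consider a digit which is drawn uniformly with probability $\theta$ and is set to $0$ otherwise. Its entropy increases strictly and continuously from $0$ to $1$ with $\theta$. Let $s\mapsto\theta(s)$ be the inverse function.

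Take independent uniform variables $U_i\in[0,1]$ and $V_i\in\Sigma$. Put $Z_n[i]=V_i$ if $U_i<\theta(\varphi_n(i))$, and $Z_n[i]=0$ otherwise. By Lemma~\ref{lem:sample} and the strong law, almost surely every $Z_n$ is steady and
\[
h_{Z_n}(S|T)=M(\varphi_n\one_S),\qquad \rho(Z_m,Z_n)\le M(|\theta\circ\varphi_m-\theta\circ\varphi_n|).
\]
As $\theta$ is uniformly continuous, $(Z_n)$ is $\rho$-Cauchy. Take the limit given by Lemma~\ref{lem:approx}.
\end{proof}

\begin{lemma}\label{lem:coverreal}
If $u:\cF\to[0,1]$ satisfies the covering condition, then there are $X$ and $X'$ with $F_X=u$ and $g_{X'}=1-u$ on $\cF$.
\end{lemma}

\begin{proof}
For $P\in\cF$ take the functions $\varphi_n$ of Lemma~\ref{lem:dual}. Apply Lemma~\ref{lem:indep} to $(\varphi_n)$ and to $(1-\varphi_n)$, obtaining steady sequences $Z_P$ and $Z'_P$. For every $Q\in\cF$,
\[
h_{Z_P}(Q)\le\delta(Q)u(Q),\qquad h_{Z'_P}(Q|Q^c)\ge\delta(Q)(1-u(Q)),
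\]
with equality when $Q=P$. Since $Z_P$ is $0$ outside $P$, the family $(Z_P)$ is totally bounded, as in Lemma~\ref{lem:lipreal}. Apply Lemma~\ref{lem:splice} to $(Z_P)$ and to $(Z'_P)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Coprime differences}

The covering condition implies a bound of large sieve type. The orthogonality argument below is the familiar one for the dual Tur\'an--Kubilius inequality; see \cite{Elliott}.

\begin{corollary}\label{cor:sieve}
Let $D$ be a set of pairwise coprime integers $d\ge2$. Put $r=\dim_{FS}(X)$ and $R=\Dim_{FS}(X)$. Then
\begin{align*}
\sum_{d\in D}\frac1d\sum_{a\in[d]}\big(g_X(P_{d,a})-r\big)_+^2&\le r(1-r),\\
\sum_{d\in D}\frac1d\sum_{a\in[d]}\big(R-F_X(P_{d,a})\big)_+^2&\le R(1-R).
\end{align*}
In particular, if $\sum_{d\in D}1/d=\infty$ and for each $d\in D$ some $a$ has $g_X(P_{d,a})\ge s$, then $\dim_{FS}(X)\ge s$.
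\end{corollary}

\begin{proof}
It suffices to prove the two bounds for finite $D$. Let $u$ be $1-g_X$ or $F_X$, and put $t=u(\N)$. Lemma~\ref{lem:dual} with $P=\N$ gives a periodic $\varphi:\N\to[0,1]$ of mean $t$ whose average $\varphi_{d,a}$ on $P_{d,a}$ is at most $u(P_{d,a})$, for all $d\in D$ and $a\in[d]$.

Use the inner product $M(\varphi\psi)$. The projection of $\varphi$ onto the functions of period $d$ and mean zero takes the value $\varphi_{d,a}-t$ on $P_{d,a}$. For different $d\in D$ these spaces are orthogonal, by the Chinese remainder theorem. Bessel's inequality gives
\[
\sum_{d\in D}\frac1d\sum_a\big(t-u(P_{d,a})\big)_+^2\le\sum_{d\in D}\frac1d\sum_a(\varphi_{d,a}-t)^2\le M(\varphi^2)-t^2\le t(1-t).
\]
For the last claim, $r<s$ would make the first sum of the corollary diverge.
\end{proof}

\section{Exact converses to Wall's theorem}

Normality along all progressions with $d\ge2$ does not imply normality, as one sees by doubling every digit of a normal sequence. Vandehey \cite{Van} proved that selections of density arbitrarily close to 1 do suffice, and gave large families of selections that do not. The converse in \cite{NPS} uses all progressions of a given difference, each with the whole of its complement as an oracle. We now give a necessary and sufficient condition for arbitrary periodic selections and periodic oracles.

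A \emph{test} is a pair $\tau=(S,T)$ of disjoint periodic sets with $S\ne\emptyset$. A sequence $X$ \emph{passes} $\tau$ if $\dim_X(S|T)=1$. Thus $X$ passes $(S,\emptyset)$ exactly when its subsequence along $S$ is normal. For a finite nonempty $E\subseteq\N$, define the periodic set
\[
C_E(\tau)=\{n\in\N:\ n+E\subseteq S\cup T\ \text{ and }\ (n+E)\cap S\ne\emptyset\}.
\]
A family of periodic sets \emph{almost covers} a periodic set $C$ if, for every $\epsilon>0$, finitely many of its members cover $C$ up to a set of density less than $\epsilon$.

\begin{theorem}\label{thm:tests}
Let $\cT$ be a nonempty family of tests and let $\tau$ be a test. The following are equivalent.
\begin{enumerate}
\item Every sequence that passes all tests in $\cT$ passes $\tau$.
\item For every finite nonempty $E\subseteq\N$, the family $\{C_E(\sigma):\sigma\in\cT\}$ almost covers $C_E(\tau)$.
\end{enumerate}
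In particular, passing all tests in $\cT$ is equivalent to normality if and only if $\{C_E(\sigma):\sigma\in\cT\}$ almost covers $\N$ for every such $E$.
\end{theorem}

The proof uses a Weyl criterion for tests. Let $\omega=e^{2\pi i/b}$. For $c\in(\Sigma\setminus\{0\})^E$ put
\[
\chi_{E,c}(n)=\omega^{\sum_{t\in E}c_tX[n+t]}.
\]

\begin{lemma}\label{lem:weyl}
$X$ passes $\tau$ if and only if, for all $E$, $c$ and all periodic $R\subseteq C_E(\tau)$,
\begin{equation}\label{eq:weyl}
\frac1N\sum_{n\in R\cap[N]}\chi_{E,c}(n)\longrightarrow0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau=(S,T)$. The limit in Theorem~\ref{thm:entropy} is an infimum. So $X$ passes $\tau$ exactly when, for every common period $\ell$, every limit point $\pi$ of $(\pi^X_{\ell,k})_k$ has $H_\pi(S|T)=\ell\delta(S)$. This equality says that the digits on $S\cap[\ell]$ are uniform and independent of those on $T\cap[\ell]$. By Fourier inversion, it holds exactly when every character whose support lies in $(S\cup T)\cap[\ell]$ and meets $S$ has mean zero under $\pi$. Hence $X$ passes $\tau$ if and only if
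\begin{equation}\label{eq:aligned}
\frac1k\sum_{j<k}\chi_{E,c}(j\ell)\longrightarrow0
\end{equation}
for all common periods $\ell$, all $E\subseteq(S\cup T)\cap[\ell]$ meeting $S$, and all $c$.

Condition \eqref{eq:aligned} is the case $R=P_{\ell,0}$ of \eqref{eq:weyl}. Conversely, assume \eqref{eq:aligned} and let $E,c,R$ be given. Take a large common period $\ell$ of $R,S,T$, and split $R$ into progressions $P_{\ell,a}$. If $a+E\subseteq[\ell]$, then \eqref{eq:aligned} for the set $a+E$ shows that $P_{\ell,a}$ contributes $o(1)$ to \eqref{eq:weyl}. The other progressions have total density at most $(\max E)/\ell$. Let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Assume statement 2, and let $X$ pass all tests in $\cT$. Up to a set of density less than $\epsilon$, any periodic $R\subseteq C_E(\tau)$ is a finite disjoint union of periodic sets, each contained in some $C_E(\sigma)$ with $\sigma\in\cT$. By Lemma~\ref{lem:weyl}, the averages in \eqref{eq:weyl} have absolute value at most $\epsilon+o(1)$. Since $\epsilon$ is arbitrary, $X$ passes $\tau$.

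Now suppose that statement 2 fails for $E$. There are countably many tests, so we may list $\cT$ as $\sigma_1,\sigma_2,\dots$, allowing repetitions. The sets
\[
U_j=C_E(\tau)\setminus\bigcup_{i\le j}C_E(\sigma_i)
\]
decrease, and their densities are bounded away from $0$. Put $m=1+\max E$. For some $a\in[m]$, the densities of $U_j\cap P_{m,a}$ are also bounded away from $0$. If $N_j$ grows fast enough, then
\[
V=\bigcup_j\big(U_j\cap P_{m,a}\cap[N_j,N_{j+1})\big)
\]
has positive upper density. Moreover $V\subseteq C_E(\tau)$, and $V\cap C_E(\sigma_i)$ is finite for each $i$.

The sets $v+E$, $v\in V$, lie in disjoint intervals of length $m$. Choose $X$ uniformly at random subject to
\[
\sum_{t\in E}X[v+t]\equiv0\pmod b\qquad\text{for all }v\in V.
\]
This random sequence is local. For any $E'$ and $c$, the expectation of $\chi_{E',c}(n)$ is $0$ or $1$. It is $1$ exactly when the coefficients of the digits of $X$ in its exponent are constant on each set $v+E$ and zero outside these sets. In that case $n+E'$ is a union of sets $v+E$ with $v\in V$.

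Let $\sigma_i=(S_i,T_i)$, and suppose that the expectation is $1$ for some $n\in C_{E'}(\sigma_i)$. One of the sets $v+E$ making up $n+E'$ meets $S_i$, and all of them lie in $S_i\cup T_i$. For that one, $v\in V\cap C_E(\sigma_i)$. As this set is finite, there are only finitely many such $n$. By \eqref{eq:slln} and Lemma~\ref{lem:weyl}, almost surely $X$ passes every $\sigma_i$.

On the other hand, take the set $E$ itself, $c=(1,\dots,1)$ and $R=C_E(\tau)$. The expectation of $\chi_{E,c}(n)$ is $1$ on $V$ and nonnegative elsewhere. By \eqref{eq:slln}, condition \eqref{eq:weyl} fails almost surely. So statement 1 fails.

For the last assertion, normality is the test $(\N,\emptyset)$, and $C_E(\N,\emptyset)=\N$. By the equivalence just proved, this test implies every test, and it follows from $\cT$ exactly under the stated condition.
\end{proof}

\begin{corollary}\label{cor:converse}
\begin{enumerate}
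\item For a nonempty family $\cF$ of progressions, the condition ``$g_X(P)=1$ for all $P\in\cF$'' is equivalent to normality if and only if $\cF$ almost covers $\N$.
\item Let $D$ be a nonempty set of pairwise coprime integers $d\ge2$, and let $0\le L_d\le d-2$ be integers. The condition ``$A_{d,0}$ is normal relative to $A_{d,1},\dots,A_{d,L_d}$ for every $d\in D$'' is equivalent to normality if and only if
\[
\sum_{d\in D,\ L_d\ge L}\frac1d=\infty\qquad\text{for every }L\in\N.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For statement 1, we have $C_{\{0\}}(P,P^c)=P$, and $C_E(P,P^c)$ contains $\{n:n+\min E\in P\}$ for every $E$.

For statement 2, let $\sigma_d$ be the test belonging to $d$. If $\max E-\min E\le L_d$, then $C_E(\sigma_d)$ contains a residue class modulo $d$. For $E=\{0,\dots,L\}$, the set $C_E(\sigma_d)$ equals $P_{d,0}$ if $L_d\ge L$ and is empty otherwise; here we use that the residue $d-1$ does not occur in $\sigma_d$. Finitely many residue classes with pairwise coprime moduli leave uncovered a set of density $\prod(1-1/d)$. These products have infimum $0$ exactly when $\sum1/d$ diverges.
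\end{proof}

\section{van Lambalgen's theorem in all dimensions}

The finite-state van Lambalgen theorem \cite[Theorem 7]{NPS} states that the interleaved sequence $A\oplus B$ is normal if and only if $A$ is normal and $B$ is normal relative to $A$. The same paper shows that both directions can fail when dimension 1 is replaced by a smaller value. The case $d=2$ of the next theorem gives all possible values of
\[
\big(\dim_{FS}(A\oplus B),\ \dim_{FS}(A),\ \dim_{FS}(B),\ \dim_{FS}^B(A),\ \dim_{FS}^A(B)\big).
\]
The inequalities follow from \cite[Lemmas 10 and 17]{NPS}. The new part is that there are no other constraints.

\begin{theorem}\label{thm:joint}
Let $d\ge2$ and $r,\alpha_a,\beta_a\in[0,1]$ for $a\in[d]$. There is an $X$ with $\dim_{FS}(X)=r$, $f_X(P_{d,a})=\alpha_a$ and $g_X(P_{d,a})=\beta_a$ for all $a$ if and only if, for all $a$,
\begin{equation}\label{eq:joint}
\beta_a\le\alpha_a\qquad\text{and}\qquad\alpha_a+\sum_{j\ne a}\beta_j\le dr\le d-1+\beta_a.
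\end{equation}
\end{theorem}

\begin{proof}
Write $P_a=P_{d,a}$. For a distribution $\pi$ on $\Sigma^\ell$ with $d\mid\ell$, we have $H_\pi(P_a|P_a^c)\le H_\pi(P_a)$, and the chain rule gives
\[
H_\pi(P_a)+\sum_{j\ne a}H_\pi(P_j|P_j^c)\le H_\pi(\N)\le\frac{d-1}{d}\,\ell+H_\pi(P_a|P_a^c).
\]
Since $\liminf$ is superadditive, Theorem~\ref{thm:entropy} yields \eqref{eq:joint}.

Conversely, assume \eqref{eq:joint}. A \emph{configuration} is a list $B_0,\dots,B_{d-1}$ of finite unions of real intervals, each of total length $|B_a|\le1$, such that
\begin{equation}\label{eq:config}
|B_a|\ge\alpha_a,\qquad\Big|B_a\setminus\bigcup_{j\ne a}B_j\Big|\ge\beta_a,\qquad\Big|\bigcup_jB_j\Big|\ge dr.
\end{equation}
Each of these $2d+1$ bounds is attained by some configuration.
\begin{enumerate}
\item To attain $\alpha_a$, take disjoint sets with $|B_a|=\alpha_a$ and $|B_j|=1$ for $j\ne a$.
\item To attain $\beta_a$, take disjoint sets $B_j$ of length $1$ for $j\ne a$. Let $B_a$ consist of a new interval of length $\beta_a$ and a piece of each $B_j$ of length at most $1-\beta_j$, the pieces having total length $\alpha_a-\beta_a$. This is possible because \eqref{eq:joint} gives $0\le\alpha_a-\beta_a\le\sum_{j\ne a}(1-\beta_j)$.
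\item To attain $dr$, put $c=dr-\sum_j\beta_j$, so that $c\ge\alpha_a-\beta_a\ge0$ for all $a$. Let $B_a$ consist of a private interval of length $\beta_a$ and a piece of length $\min(c,1-\beta_a)$ of one further interval of length $c$. Since $c\le\sum_j(1-\beta_j)$, the pieces can be chosen to cover that interval.
\end{enumerate}
In each case the remaining bounds in \eqref{eq:config} follow from \eqref{eq:joint}.

Fix a configuration and an integer $m\ge1$. For nonempty $J\subseteq[d]$, let $x_J$ be the length of the set of points that lie in $B_j$ exactly for $j\in J$. The three lengths in \eqref{eq:config} are
\begin{equation}\label{eq:three}
\sum_{J\ni a}x_J,\qquad x_{\{a\}},\qquad\sum_Jx_J.
\end{equation}
Put $x'_J=\lfloor mx_J\rfloor/m$ for $|J|\ge2$, and define $x'_{\{a\}}$ by $\sum_{J\ni a}x'_J=\lceil m|B_a|\rceil/m\le1$. Then
\[
x'_{\{a\}}-x_{\{a\}}\ge\sum_{J\ni a,\ |J|\ge2}(x_J-x'_J)\ge0.
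\]
So replacing $x$ by $x'$ decreases none of the quantities \eqref{eq:three}, and changes each by $O(1/m)$.

Form a random word of length $md$ as follows. For each $J$ draw $mx'_J$ independent uniform digits. In the $m$ positions congruent to $a$ modulo $d$, write the digits belonging to all $J\ni a$, followed by zeros. Concatenate independent copies of this word. By Lemma~\ref{lem:sample} we obtain a steady $Z$ for which $d\,h_Z(P_a)$, $d\,h_Z(P_a|P_a^c)$ and $d\,h_Z(\N)$ are the quantities \eqref{eq:three} for $x'$. Apply Lemma~\ref{lem:splice} to these sequences, for all $m$ and all $2d+1$ configurations.
\end{proof}

\section{Relation to almost entropic functions}

For finite $\cF$ and rational $u$, each condition in Theorem~\ref{thm:main} is decidable. The Lipschitz condition is a finite list of inequalities, and the covering condition is checked by the linear programs in Lemma~\ref{lem:dual}. We now show that decidability is lost when $f_X$ and $g_X$ are prescribed together.

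A function on the subsets of $[n]$ is \emph{entropic} if it has the form $I\mapsto H((V_i)_{i\in I})$ for random variables on a finite probability space. It is \emph{almost entropic} if it is a limit of entropic functions. The almost entropic functions form a closed convex cone \cite{Yeung}, so the base of the logarithm does not matter. Yashfe \cite[Theorem 1]{Yashfe} proved that no algorithm decides, given $n$ and an integer-valued function on the subsets of $[n]$, whether it is almost entropic.

\begin{theorem}\label{thm:undec}
For each fixed alphabet, no algorithm decides, given a finite family $\cF$ of progressions and rational-valued $u,v:\cF\to[0,1]$, whether some $X$ has $f_X=u$ and $g_X=v$ on $\cF$.
\end{theorem}

\begin{proof}
Let $\kappa$ be an instance of Yashfe's problem. We may assume that $\kappa(\emptyset)=0$ and that $\kappa$ is monotone and submodular, since otherwise it is not almost entropic. After scaling by a positive rational, we may also assume that $\kappa(\{i\})\le1/2$ for all $i$. For any set function $\kappa$, write
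\[
\kappa^*(I)=\kappa([n])-\kappa([n]\setminus I).
\]

Take distinct primes $p_0,\dots,p_{n-1}$ with product $q$. Let $a_i\in[q]$ be congruent to $1$ modulo $p_i$ and to $0$ modulo the other primes. Call the classes $P_{q,a_i}$ \emph{special}, and the other classes modulo $q$ \emph{ordinary}. For nonempty $I\subseteq[n]$, let $Q_I$ be the progression of multiples of $\prod_{j\notin I}p_j$. It contains $P_{q,a_i}$ exactly when $i\in I$, and $Q_{[n]}=\N$. Let $k_I=q\delta(Q_I)-|I|$ be the number of ordinary classes in $Q_I$.

Let $\cF$ consist of the ordinary classes and the $Q_I$. Put $u=v=1$ on the ordinary classes, and
\[
u(Q_I)=\frac{k_I+\kappa(I)}{k_I+|I|},\qquad v(Q_I)=\frac{k_I+\kappa^*(I)}{k_I+|I|}.
\]
These values lie in $[0,1]$ because $0\le\kappa^*(I)\le\kappa(I)\le|I|$. We show that this table is realizable if and only if $\kappa$ is almost entropic.

Suppose that $X$ realizes it, and let $\epsilon>0$. By Theorem~\ref{thm:entropy}, there are a multiple $\ell$ of $q$ and a limit point $\pi$ of $(\pi^X_{\ell,k})_k$ with
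\[
\frac q\ell H_\pi(\N)\le k_{[n]}+\kappa([n])+\epsilon.
\]
As the limit in that theorem is an infimum, the same $\pi$ satisfies $H_\pi(S|T)\ge\ell h^-_X(S|T)$ for all disjoint $S,T$ of period $q$. In particular, under $\pi$ the digits of each ordinary class are uniform and independent of all other digits. Put $\kappa_\pi(I)=(q/\ell)H_\pi(\bigcup_{i\in I}P_{q,a_i})$. Then
\[
\frac q\ell H_\pi(Q_I)=k_I+\kappa_\pi(I),\qquad\frac q\ell H_\pi(Q_I|Q_I^c)=k_I+\kappa_\pi^*(I).
\]
It follows that $\kappa_\pi\ge\kappa$, $\kappa_\pi^*\ge\kappa^*$ and $\kappa_\pi([n])\le\kappa([n])+\epsilon$. Therefore, for every $I$,
\[
\kappa(I)\le\kappa_\pi(I)=\kappa_\pi([n])-\kappa_\pi^*([n]\setminus I)\le\kappa(I)+\epsilon.
\]
The function $\kappa_\pi$ is a positive multiple of an entropic function. Hence $\kappa$ is almost entropic.

Conversely, let $\kappa$ be almost entropic and $0<\epsilon\le1/4$. The function $\kappa(I)+\epsilon|I|$ is also almost entropic. Choose random variables $V_i$ whose entropy function is within $\epsilon/4$ of it. Then $H(V_i)<1$. Take $m$ independent copies of the tuple $(V_i)$, and let $V_i^m$ be the list of copies of $V_i$. By the source coding theorem, there is a function $U_i\in\Sigma^m$ of $V_i^m$ from which $V_i^m$ can be recovered with probability $1-o(1)$. Fano's inequality gives $H(V_i^m|U_i)=o(m)$. So for large $m$, the function $\kappa_\epsilon(I)=H((U_i)_{i\in I})/m$ satisfies
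\[
\big|\kappa_\epsilon(I)-\kappa(I)-\epsilon|I|\big|\le\epsilon/2\qquad\text{for all }I.
\]
Consequently $\kappa_\epsilon\ge\kappa$ and $\kappa_\epsilon^*\ge\kappa^*$, and $\kappa_\epsilon\to\kappa$ as $\epsilon\to0$.

In a word of length $mq$, write $U_i$ on the $i$th special class and independent uniform digits on the ordinary classes. Concatenating independent copies gives, by Lemma~\ref{lem:sample}, a steady sequence $Z$ with $f_Z=g_Z=1$ on the ordinary classes and
\[
q\,h_Z(Q_I)=k_I+\kappa_\epsilon(I),\qquad q\,h_Z(Q_I|Q_I^c)=k_I+\kappa_\epsilon^*(I).
\]
Lemma~\ref{lem:splice}, applied to these sequences for $\epsilon=1/4,1/5,\dots$, gives an $X$ that realizes the table.
\end{proof}

The proof uses both $f_X$ and $g_X$. We leave open whether joint realizability is decidable for the pair $(f_X,F_X)$, which involves no oracles.

\end{document}
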